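# The Price of Discarding Lags as a Whole in Transfer Entropy Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature selection for time series has to decide which past values of which variables are worth keeping. Backward Transfer Entropy Feature Selection (TEFS) repeatedly discards the feature that transfers the least information to the target, together with all of its lags. Its known guarantees control the information that is lost, but do not compare it with the loss of the best subset of the same size. In this paper, we make this comparison and ask how much of the gap is due to treating the lags as a whole. For linear Gaussian causal models with $D$ features and condition number $\kappa$, we determine the exact exponent of the worst-case ratio. With two or more lags, the ratio is $D^{(\sqrt\kappa-1)^2+o(1)}$ for every $\kappa>4$. If lags are discarded one at a time, it is $D^{\sqrt\kappa+o(1)}$ for every $\kappa\ge 18$. The difference arises because a scalar coefficient cannot change sign during the elimination, whereas the coefficients of two lags can rotate. Both lower bounds are attained by stationary autoregressive processes with independent noises.

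## 1 Introduction

Predictive models for time series often start from many candidate drivers, each observed at several lags. *Transfer entropy* (TE, Schreiber 2000) measures what the past of a driver says about the target beyond the past of the target itself, and is therefore a natural criterion for reducing their number. Bonetti, Metelli, and Restelli (2023) build on it the *Backward TEFS* algorithm, which discards the feature of smallest conditional TE until an information budget is spent. They prove that the budget controls the prediction error.

A budget can be spent well or badly, since a much smaller set of features might lose no more information. Moreover, the algorithm makes a choice that is specific to time series: all the lags of a feature are scored and discarded together. Remark 2 of that paper considers discarding them separately, and sets this option aside for computational and statistical reasons. This suggests the following question.

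*How far can Backward TEFS be from the best subset, and how much of that distance is caused by keeping the lags together?*

One might expect grouping $L$ lags to cost a factor that depends on $L$. We show that it changes the exponent of $D$, and that two lags already produce the whole effect.

| Variant | Worst-case ratio | Range | At $\kappa=25$ |
|---|---|---|---|
| Lags as a whole, $L\ge2$ | $D^{(\sqrt\kappa-1)^2+o(1)}$ | $\kappa>4$ | $D^{16+o(1)}$ |
| One lag at a time, or $L=1$ | $D^{\sqrt\kappa+o(1)}$ | $\kappa>9+4\sqrt5$ | $D^{5+o(1)}$ |

**Contributions.** Section 2 reviews the available guarantees, and Section 3 fixes the setting. In Section 4, we give upper and lower bounds that hold along the elimination path, and we derive the two exponents. We also show that the two variants can be polynomially far apart on the same process. In Section 5, we construct the worst-case time series, by reducing their design to that of a matrix-valued analytic function on the unit disc. The longer proofs are in Appendices A and B.

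## 2 Related Works

**Information-Theoretic Feature Selection.** Beraha et al. (2019) bound the prediction error by the conditional mutual information of the discarded features, and turn this bound into a stopping rule. Bonetti, Metelli, and Restelli (2023) extend the approach to time series. Neither work compares the output with an optimal subset. For Gaussian processes, TE is equivalent to Granger causality (Barnett, Barrett, and Seth 2009), so Backward TEFS becomes backward elimination of groups of variables in least squares. Our exponents therefore apply to that classical procedure as well.

**Backward Elimination.** The closest results are those of Couvreur and Bresler (2000) and Ament and Gomes (2021). They show that backward elimination finds the best subset when the optimal residual is small. In the latter work, it must be smaller than half the product of the least singular value and the least nonzero coefficient. Our upper bounds need no such separation. We are not aware of an earlier determination of either exponent, or of a separation between grouped and ungrouped elimination. Worst cases of other greedy methods, built from a prescribed trajectory, appear in Chrobak, Kenyon, and Young (2006) and Klusowski and Siegel (2023).

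**Dimension-Free Methods.** Forward and hard-thresholding methods have guarantees that depend on the conditioning but not on $D$ (Shalev-Shwartz, Srebro, and Zhang 2010; Das and Kempe 2018). In particular, $O(\kappa k)$ variables suffice to match the best $k$ to any accuracy (Axiotis and Sviridenko 2021), and the exponent of $\kappa$ is optimal under a small-set expansion hypothesis (Lin, Mirrokni, and Woodruff 2026). These analyses do not cover a purely backward procedure.

## 3 Preliminaries

**Causal Model.** We consider a centred stationary Gaussian process with features $X_1,\dots,X_D$ and target $Y$. Each variable is a linear function of finitely many past values, plus its own independent noise. The target satisfies

$$Y_t=\beta^\top X^{t-1:t-L}+\beta_Y^\top Y_{t-1:t-M}+\epsilon_t,\qquad \epsilon_t\sim\mathcal N(0,\sigma^2),\quad\sigma>0.$$

Let $\Sigma=\mathrm{Cov}(X^{t-1:t-L}\mid Y_{t-1:t-M})$ and $Q=\Sigma^{-1}$. The *condition number* of the model is $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$. The original analysis assumes a bounded target in order to convert an error tolerance into a TE budget. We state budgets directly in TE and do not need this assumption.

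**Information Loss.** A *unit* is a block of variables that is discarded as a whole. In the *grouped* variant, which is the original algorithm, a unit consists of the $L$ lags of one feature, and there are $d=D$ units. In the *lag-wise* variant, a unit is one lagged value, and $d=LD$. The two variants coincide for $L=1$.

For a set $R$ of retained units with complement $A$, the excess mean squared error and the information loss are

$$\ell(R)=\min_{\mathrm{supp}(v)\subseteq R}(\beta-v)^\top\Sigma(\beta-v)=\beta_A^\top (Q_{AA})^{-1}\beta_A, \tag{1}$$

$$T(R):=TE_{X_A\to Y|X_R}=\tfrac12\log\left(1+\ell(R)/\sigma^2\right). \tag{2}$$

By the chain rule, each iteration of Backward TEFS discards a unit that increases $T$, or equivalently $\ell$, as little as possible. We run the algorithm to the end and denote by $R_r$ the set it holds when $r$ units are left. A budget only selects the value of $r$.

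**Elimination Path.** We call a pair $(Q,\beta)$ an *instance*. We also allow complex instances, with $Q$ Hermitian positive definite and conjugate transposes in (1). The following standard computation is used throughout.

**Lemma 1.** *Number the units in any order. Write $Q=CC^*$ with $C$ block lower triangular, and let $z=C^{-1}\beta$. After discarding units $1,\dots,i-1$, the excess error is $\sum_{u<i}\|z_u\|^2$. Discarding unit $j\ge i$ next increases it by the cost*

$$b_j^{(i)*}\big(V_j^{(i)}\big)^{-1}b_j^{(i)},\qquad b_j^{(i)}=\sum_{u\ge i}C_{ju}z_u,\qquad V_j^{(i)}=\sum_{u\ge i}C_{ju}C_{ju}^*.$$

*For $j=i$, the cost is $\|z_i\|^2$.*

*Proof.* For $A=\{1,\dots,i-1\}$, we have $Q_{AA}=C_{AA}C_{AA}^*$ and $\beta_A=C_{AA}z_A$, which gives the first claim. The second follows from block inversion in (1), since $\beta_j-Q_{jA}Q_{AA}^{-1}\beta_A=b_j^{(i)}$ and $Q_{jj}-Q_{jA}Q_{AA}^{-1}Q_{Aj}=V_j^{(i)}$. ∎

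The vector $b^{(i)}$ contains the regression coefficients of the reduced model, and it vanishes on the discarded units.

## 4 Approximation Ratio of Backward TEFS

In this section, we state the upper and lower bounds (Section 4.1) and combine them to compare the two variants (Section 4.2).

### 4.1 Upper and Lower Bounds

We first compare each iterate with an arbitrary set of at most the same size. The proof is in Appendix A.

**Theorem 1.** *Let $\kappa>1$, and let the model have condition number at most $\kappa$. Let $S$ be a set of $k$ units, let $k\le r<d$, and put $\rho=(d-k)/(r-k+1)$. Then*

$$T(R_r)\le C_\kappa\,(1+\log\rho)\,\rho^{\gamma}\;T(S)$$

*holds with $\gamma=(\sqrt\kappa-1)^2$ for both variants, and with $\gamma=\sqrt\kappa$ for the lag-wise variant. The constant $C_\kappa$ depends only on $\kappa$. The same bounds hold with $\ell$ in place of $T$.*

Intuitively, the error already made biases the coefficients of the superfluous units, and this makes them more expensive to discard. The error therefore compounds each time their number is halved. In the lag-wise variant, the bias compounds more slowly because no coefficient can change sign, a fact due to Leamer (1975).

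The next theorem, proved in Section 5, shows that these rates occur.

**Theorem 2.** *Fix $L$, $M$, $\kappa$ and $\gamma>0$ in one of the following cases:*

- *(a) grouped variant, $L\ge2$, $\kappa>4$ and $\gamma<(\sqrt\kappa-1)^2$;*
- *(b) lag-wise variant, $\kappa>9+4\sqrt5$ and $\gamma<\sqrt\kappa$;*
- *(c) lag-wise variant, $\kappa>4$ and $\gamma<\sqrt\kappa-1$.*

*There is $c>0$ such that, for every large $D$, some model with $D$ features and condition number at most $\kappa$ has a set $S$ of at most $c^{-1}\log D$ units with*

$$T(R_r)\ge c\,(D/r)^\gamma\,T(S)>0\qquad\text{for all }1\le r\le cD.$$

*The same holds with $\ell$ in place of $T$, and for every tie-breaking rule.*

### 4.2 Exact Exponents

For fixed $L$, $M$ and $\kappa$, let $\mathcal R(D)$ be the supremum of $T(R_{|S|})/T(S)$ over all models with $D$ features and condition number at most $\kappa$, and all sets $S$ with $T(S)>0$.

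**Theorem 3.** *For the grouped variant with $L\ge2$ and $\kappa>4$,*

$$\mathcal R(D)=D^{(\sqrt\kappa-1)^2+o(1)}.$$

*For the lag-wise variant with $\kappa>9+4\sqrt5$,*

$$\mathcal R(D)=D^{\sqrt\kappa+o(1)}.$$

*Moreover, let $L\ge2$ and $0<\eta<(\sqrt\kappa-1)^2-\sqrt\kappa$, which is possible whenever $\kappa\ge7$. For every large $D$, there are a model of condition number at most $\kappa$ and an $r=O(\log D)$ such that the grouped variant, keeping $r$ whole features, loses at least $D^\eta$ times as much as the lag-wise variant keeping $r$ single lags.*

*Proof.* The first two claims follow from Theorems 1 and 2 with $r=|S|$. For the last one, take the model of Theorem 2(a) with $\gamma>\sqrt\kappa+\eta$, and let $r=L|S|$. The grouped variant loses at least $D^{\gamma-o(1)}T(S)$. Since $S$ consists of $r$ lagged values, Theorem 1 bounds the loss of the lag-wise variant by $D^{\sqrt\kappa+o(1)}T(S)$. ∎

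**Remark 1 (About the budget).** Suppose the budget is $\Lambda\,T(S)$, where $|S|=o(D)$, and let $\gamma^*$ be the exponent in Theorem 3. Solving Theorems 1 and 2 for $r$ shows that the worst-case *fraction* of retained units is $\Lambda^{-1/\gamma^*+o(1)}$, as $D\to\infty$ and then $\Lambda\to\infty$. At $\kappa=25$, halving the output thus takes about $2^{16}$ times the budget in the grouped variant, and about $2^5$ times in the lag-wise one.

**Remark 2 (About the condition number).** TE is invariant under invertible linear maps within a unit, so Theorem 1 can be applied after the best such change of coordinates. Grouping allows more of these maps. It can therefore still be preferable when the ill-conditioning comes from the autocorrelation of individual features.

**Remark 3 (About the source of the gap).** The gap is not caused by estimation, since all TEs here are exact. It comes from recomputing the scores. Indeed, by (1), $\ell(R)$ is within a factor $\kappa$ of the sum of the *initial* costs of the discarded units. Ranking the units once therefore has ratio at most $\kappa^2$.

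## 5 Worst-Case Time Series

In this section, we prove Theorem 2. By Lemma 1, we may design the factor $C$ and the vector $z$ directly. We take $C$ to be essentially a convolution across *stages* of geometrically decreasing size, and we let $z$ grow like $\lambda^n$ in the stage $n$. If the convolution annihilates this growth outside a few coordinates, then $\beta=Cz$ is almost sparse although the loss along the path is large. The next definition collects the conditions under which the algorithm follows that path.

**Definition 1.** Let $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $0<\mu<1<\lambda$. An *amplifier* is a power series $G(w)=\sum_nG_nw^n$, convergent for $|w|<1$, with coefficients in $\mathbb F^{2p\times2p}$ and $p\times p$ blocks $G^{ab}$, such that:

- **(A1)** $G(0)=I$, and the singular values of $G(w)$ lie in a fixed interval $[s_-,s_+]\subset(0,\infty)$.
- **(A2)** $G^{11}(w)\mathbf 1=(1-\lambda w)\sum_nv_nw^n$, where $\sum_n\|v_n\|^2<\infty$ and
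$$|\theta v_{n,j}+(1-\theta)\lambda v_{n-1,j}|\ge\mu^n\qquad\text{for all }n\ge1,\ j\le p,\ \theta\in[0,1].$$
- **(A3)** $G^{21}(w)=(1-\lambda w)\big(\sum_ng_nw^n\big)I$ with real $g_n$ and $\inf_{n\ge1}g_n>0$, and $G^{22}(w)=I+O(w^2)$.

We call an instance *strict* if, at every iteration, the smallest cost is positive and is attained by a single unit. The three lemmas below are proved in Appendix B. The first turns an amplifier into a hard instance.

**Lemma 2.** *Suppose that an amplifier satisfies $(s_+/s_-)^2<\kappa$, and let $0<\gamma<\log\lambda/\log(1/\mu)$. There is $c>0$ such that, for every large $D$, some strict instance over $\mathbb F$ with $D$ scalar units and condition number below $\kappa$ has a set $S$ with $|S|\le c^{-1}\log D$ and*

$$\ell(R_r)\ge c\,(D/r)^\gamma\,\ell(S)>0\qquad\text{for all }1\le r\le cD.$$

The second lemma provides the amplifiers. In case (a), the coefficients rotate in the complex plane, at speeds that follow a Cauchy distribution.

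**Lemma 3.** *Let $q>2$, and consider one of the following cases:*

- *(a) $\mathbb F=\mathbb C$ and $1<\gamma_0<(q-1)^2$;*
- *(b) $\mathbb F=\mathbb R$, $q\ge2+\sqrt5$ and $\gamma_0=q$;*
- *(c) $\mathbb F=\mathbb R$ and $\gamma_0=q-1$.*

*There is a sequence of amplifiers with $s_-\to1$, $s_+\to q$ and $\log\lambda/\log(1/\mu)\to\gamma_0$.*

The third lemma returns to time series. The real form of a Hermitian matrix is block Toeplitz, so it can serve as the covariance of two lags of a stationary process.

**Lemma 4.** *Fix $L$, $M$ and a strict instance with $D$ scalar units, condition number below $\kappa$ and excess error $\ell_0$. If the instance is real, consider the lag-wise variant. If it is complex, assume $L\ge2$ and consider the grouped variant. For every small $\eta>0$, there is a model with $D$ features and condition number below $\kappa$ whose iterates $R_r$, $r\le D$, are those of the instance. Moreover, as $\eta\to0$, both $\ell(R)/\eta^2$ and $2T(R)/\eta^2$ tend to $\ell_0(R)$, for every set $R$ of units of the instance.*

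*Proof of Theorem 2.* Note that $(2+\sqrt5)^2=9+4\sqrt5$. In each case, we can thus choose $q<\sqrt\kappa$ and $\gamma_0>\gamma$ as in the corresponding case of Lemma 3. An amplifier far enough along the sequence satisfies the hypotheses of Lemma 2. We then apply Lemma 4 with $\eta$ small and decrease $c$. ∎

## 6 Conclusions and Future Developments

In this paper, we compared Backward TEFS with the best subset in linear Gaussian causal models. Discarding the lags of a feature as a whole has exponent $(\sqrt\kappa-1)^2$, whereas discarding them separately has exponent $\sqrt\kappa$. A choice made for computational and statistical convenience thus essentially squares the worst-case exponent.

Some cases remain open. For $4<\kappa\le9+4\sqrt5$, we only place the lag-wise exponent between $\sqrt\kappa-1$ and $\min\{\sqrt\kappa,(\sqrt\kappa-1)^2\}$. For $\kappa\le4$, we prove only the upper bound. It would also be useful to find a notion of conditioning under which Theorem 1 extends to nonlinear models.

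## A Approximation Ratio of Backward TEFS: proofs

*Proof of Theorem 1.* If $\ell(R)\le K\ell(S)$ with $K\ge1$, then $T(R)\le KT(S)$ by (2) and concavity. It therefore suffices to bound $\ell$.

Put $q=\sqrt\kappa$ and rescale the features so that $I\preceq Q\preceq q^2I$. Number the units in the order in which they are discarded, and use the notation of Lemma 1. The singular values of $C$ lie in $[1,q]$. Each $V_j^{(i)}$ is a Schur complement in a principal submatrix of $Q$, so $V_j^{(i)}\succeq I$. Since unit $i$ has the smallest cost at iteration $i$,

$$\|b_j^{(i)}\|\ge\|z_i\|\qquad\text{for all }j\ge i. \tag{3}$$

Let $\ell_i=\sum_{u\le i}\|z_u\|^2$ and $e_S=\|\beta_{S^c}\|$. By (1), $e_S^2\le\kappa\,\ell(S)$. At iteration $i\le d-r$, at least $n_i=d-k-i+1$ units outside $S$ are left. With $H=4+\log\rho$, we have $\sum_{i\le d-r}1/n_i\le H$.

**The exponent $(q-1)^2$.** Put $a=q-1$. The singular values of $C-qC^{-\top}$ are $|s-q/s|$, where $s$ ranges over those of $C$, so this matrix has norm at most $a$. Since $C^{-\top}$ is block upper triangular, the submatrix $(C_{ju})_{j\ge i,\,u<i}$ also has norm at most $a$. (This is a matrix form of the inequality of Shisha and Mond, 1967.)

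Now $b_j^{(i)}=\beta_j-\sum_{u<i}C_{ju}z_u$. Taking the norm over the remaining units outside $S$ and using (3), we obtain

$$\sqrt{n_i}\,\|z_i\|\le e_S+a\sqrt{\ell_{i-1}}.$$

With $E=He_S^2/a^2$, the square of the right-hand side is at most $(1+1/H)a^2(\ell_{i-1}+E)$. Hence

$$\ell_i+E\le\Big(1+\frac{(1+1/H)a^2}{n_i}\Big)(\ell_{i-1}+E).$$

Iterating gives $\ell(R_r)\le E\exp(a^2(H+1))=E\exp(5a^2)\rho^{a^2}$, as required.

**The exponent $q$.** Let the units be scalar. We take $C_{jj}>0$ and choose the signs of the variables so that $z_j\ge0$ for all $j$.

We first recall Leamer's argument. If $i<j$ and $b_j^{(i)}\ne0$, the greedy choice gives

$$|C_{ji}z_i|\le |C_{ji}|\,\frac{|b_j^{(i)}|}{\sqrt{V_j^{(i)}}}<|b_j^{(i)}|,$$

because $V_j^{(i)}\ge C_{ji}^2+C_{jj}^2$. Thus $b_j^{(i+1)}=b_j^{(i)}-C_{ji}z_i$ is nonzero and has the same sign as $b_j^{(i)}$. Since $b_j^{(j)}=C_{jj}z_j\ge0$, inequality (3) improves to

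$$b_j^{(i)}\ge z_i\ge0\qquad\text{for all }j\ge i. \tag{4}$$

This allows us to add the coefficient vectors of different iterations without cancellation.

Let $m=r-k+1$, and define a vector $\psi\ge0$ that vanishes on $S$. On the $n$-th unit outside $S$, counted from the end, it equals $2/\sqrt m$ if $n\le m$, and $2(\sqrt n-\sqrt{n-1})$ otherwise. By Cauchy–Schwarz, $4(\sqrt n-\sqrt{n-1})^2\le\int_{n-1}^n dx/x$, so $\|\psi\|^2\le H$. The last $n_i$ entries outside $S$ sum to $2\sqrt{n_i}$. Therefore (4) yields

$$\langle\psi,b^{(i)}\rangle\ge2\sqrt{n_i}\,z_i\qquad\text{for }i\le d-r. \tag{5}$$

Fix $E>He_S^2$ and put $U_i=E+\ell_i$. For $1\le i\le d-r$, define

$$w_i=U_{i-1}^{-1/2}-U_i^{-1/2},\qquad\delta_i=\log\frac{U_i}{U_{i-1}},\qquad\Lambda=\sum_i\delta_i.$$

Then $\sum_iw_ib^{(i)}=W\beta-Cy$, where $W=\sum_iw_i\le E^{-1/2}$ and $y_u=z_u\sum_{u<i\le d-r}w_i$. The weights telescope, so $\|y\|^2\le\sum_{u\le d-r}z_u^2/U_u\le\Lambda$. Consequently,

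$$\sum_iw_i\langle\psi,b^{(i)}\rangle\le\sqrt H\Big(\frac{e_S}{\sqrt E}+q\sqrt\Lambda\Big)\le1+q\sqrt{H\Lambda}. \tag{6}$$

On the other hand,

$$2w_iz_i=2(1-e^{-\delta_i/2})\sqrt{e^{\delta_i}-1}=4\sinh(\delta_i/4)\sqrt{2\sinh(\delta_i/2)}\ge\delta_i^{3/2}.$$

Combining Hölder's inequality with (5) and (6), we obtain

$$\Lambda^{3/2}\le\Big(\sum_i\frac1{n_i}\Big)^{1/2}\sum_i\delta_i^{3/2}\sqrt{n_i}\le\sqrt H+qH\sqrt\Lambda.$$

If $\Lambda\ge H$, this gives $\Lambda\le qH+1$, and otherwise the same bound is immediate. Hence $\ell(R_r)\le E\exp(4q+1)\rho^q$. Letting $E$ decrease to $He_S^2$ concludes the proof. ∎

## B Worst-Case Time Series: proofs

*Proof of Lemma 2.*

**The instance.** Let $\nu=\lambda^{-1/\gamma}$, so that $\nu<\mu$. For positive integers $N,J$ and $n=0,\dots,J$, put

$$N_n=\lceil N\nu^{-2(J-n)}\rceil,\qquad a_n=\frac{\lambda^n}{\sqrt{N_n}},\qquad k_n=\frac{a_{n+1}}{\lambda^n}\le\frac{\lambda}{\sqrt N}\quad(n<J).$$

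Then $a_n<a_{n+1}=O(a_n)$ and $N_n/N_{n+m}\ge\nu^{-2m}/(1+1/N)$. Until $N$ is fixed, implied constants do not depend on $N$, $J$, $n$ or $m$.

Stage $n$ contains $p$ units called *anchors*, and $p$ groups of $N_n$ units called *decoys*. We order the units stage by stage. Within a stage, the anchors come first, and the decoys follow, cycling through the groups. Let $S$ be the set of all anchors.

Consider the space $(\mathbb F^p\times\mathbb F^p)^{J+1}$, which has $p$ group coordinates and $p$ anchor coordinates per stage. Let $U$ be the isometry that sends the basis vector of a group to its normalised indicator, and that of an anchor to its indicator. On this space, define two matrices:

- $\mathbf G=(G_{n-n'})_{n\ge n'}$ is block lower triangular Toeplitz. Its norm is at most $\sup_w\|G(w)\|$, and its inverse is the analogous matrix of $G^{-1}$. Its singular values thus lie in $[s_-,s_+]$.
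- $K$ sends group $j$ of stage $n<J$ to $k_n$ times anchor $j$ of stage $n+1$, and all other basis vectors to zero. Thus $\|K\|\le\lambda/\sqrt N$.

Set

$$\bar C=\mathbf G(I-K),\qquad C=U\bar CU^*+I-UU^*,\qquad Q=CC^*,\qquad\beta=Cz,$$

where $z$ equals $a_n$ on every unit of stage $n$. The matrix $C$ is lower triangular, and its diagonal block on each stage is the identity. Its singular values are those of $\bar C$, together with $1\in[s_-,s_+]$. Hence $Q$ has condition number below $\kappa$ for large $N$.

**The order is greedy.** Suppose that an initial segment has been discarded and that the next unit lies in stage $n$. By Lemma 1, every remaining unit of stage $n$ costs exactly $a_n^2$. We show that all later units cost strictly more.

Let $z'$ be $z$ with the discarded entries set to zero, so that the coefficient vector is $Cz'$. On later stages it equals $U\bar CU^*z'$, since $z'$ is constant on their groups. Let $\theta_j$ be the remaining fraction of group $j$ in stage $n$, and put $\theta=\theta_1$. The cyclic order gives $|\theta_j-\theta|\le1/N_n$.

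The anchor coordinates of $(I-K)U^*z'$ are $0$ or $a_n$ in stage $n$, are $(1-\theta_j)a_{n+1}$ in stage $n+1$, and vanish elsewhere. Let $y^{(n)}$ equal $(\lambda^{n'}\mathbf 1,0)$ in each stage $n'\ge n$, and zero before. Then

$$(I-K)U^*z'=\theta y^{(n)}+(1-\theta)y^{(n+1)}+O(a_n)$$

in Euclidean norm. By (A2) and (A3), the component of $\bar CU^*z'$ in stage $n+m$, for $m\ge1$, is therefore

$$\lambda^n\big[\theta\,(v_m,\,g_m\mathbf 1)+(1-\theta)\lambda\,(v_{m-1},\,g_{m-1}\mathbf 1)\big]+O(a_n). \tag{7}$$

There are three kinds of later units.

1. *A decoy of stage $n+m$, $m\ge1$.* By (7) and (A2), its coefficient has modulus at least
$$\frac{\lambda^n\mu^m-O(a_n)}{\sqrt{N_{n+m}}}\ge a_n\Big(\frac{\mu/\nu}{\sqrt{1+1/N}}-O(N^{-1/2})\Big).$$
Its value of $V$ is at most its diagonal entry in $Q$, which is at most $1+\|\bar C\|^2/N$. Since $\mu>\nu$, its cost exceeds $a_n^2$ for large $N$.

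2. *An anchor of stage $n+m$, $m\ge2$.* By (7) and (A3), its coefficient has modulus at least $a_n(\sqrt N\inf_{u\ge1}g_u-O(1))$, while $V=O(1)$. Its cost exceeds $a_n^2$ for large $N$.

3. *Anchor $j$ of stage $n+1$.* Put $g=g_1-k_n$. By (A1) and (A3), its row of $C$ has, from stage $n$ onwards, the entry $g/\sqrt{N_n}$ on group $j$ of stage $n$, the entry $1$ on the diagonal, and zeros elsewhere. For large $N$, we have $0\le g\le2/k_n$. Its cost is then
$$a_{n+1}^2\,\frac{(1+g\theta_j/k_n)^2}{1+g^2\theta_j}\ge a_{n+1}^2>a_n^2.$$

We now fix an $N$ for which all these statements hold. It does not depend on $J$.

**The losses.** We have $(I-K)U^*z=y^{(0)}+O(1)$. By (A2), the group coordinates of $\mathbf Gy^{(0)}$ are $v_0,\dots,v_J$. Hence $\|\beta_{S^c}\|=O(1)$ and $\ell(S)=O(1)$. Moreover, $\ell(S)>0$, because $\beta=a_0$ on stage $0$.

Given $D$, choose the largest $J$ for which there are at most $D$ units. Then $\nu^{-2J}\asymp N_0\asymp D$ and $|S|=p(J+1)=O(\log D)$. For $1\le r\le N_0/2$, let $n$ be the last stage with $N_n\ge2r$. Either $n=J$ or $N_{n+1}<2r$, and in both cases $\nu^{-2n}=\Omega(D/r)$. When $r$ units are left, at least $N_n/2$ units of stage $n$ have been discarded. Thus

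$$\ell(R_r)\ge\tfrac12\lambda^{2n}=\tfrac12\nu^{-2n\gamma}=\Omega\big((D/r)^\gamma\big).$$

**Strictness.** Multiply the $i$-th entry of $z$ by $1+\varepsilon i$. For small $\varepsilon>0$, the strict inequalities above persist. The costs within the current stage, which equal $|z_i|^2$, become strictly increasing. Finally, reach exactly $D$ units by adding an identity block to $Q$, with small distinct positive coefficients. These units are discarded first. Both changes have an arbitrarily small effect on the losses. ∎

*Proof of Lemma 3.* We use an elementary criterion. If a $2\times2$ matrix has $|\det|=\Delta\ge1$ and squared Frobenius norm at most $1+\Delta^2$, then its singular values lie in $[1,\Delta]$. Indeed, they satisfy $s_1s_2=\Delta$ and $(s_1^2-1)(s_2^2-1)\ge0$. For a real matrix $\begin{pmatrix}a&-m\\ m&a'\end{pmatrix}$ with determinant $\Delta$, the criterion reads

$$|a-a'|\le\Delta-1. \tag{8}$$

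**The frequencies.** For real $\varphi_1,\dots,\varphi_p$, let

$$F_j(s)=\frac{s-\gamma_0}{s+1+\mathrm i\varphi_j},\qquad \mathrm{Re}\,s\ge0.$$

In cases (b) and (c), take $p=1$ and $\varphi_1=0$. In cases (a) and (c), we need

$$\frac1p\sum_j|F_j(s)|^2\le(q-1)^2. \tag{9}$$

By the maximum principle, it suffices to check this for $s=\mathrm i\omega$. In case (c) it is immediate. In case (a), let $\Pi$ be the centred Cauchy law of scale $\gamma_0-1$. Cauchy scales add under convolution, so

$$\int\frac{\omega^2+\gamma_0^2}{1+(\omega+\varphi)^2}\,d\Pi(\varphi)=\gamma_0\qquad\text{for every }\omega\in\mathbb R.$$

Condition $\Pi$ on a bounded interval $B$ with $\gamma_0/\Pi(B)<(q-1)^2$. On $B$, the integrand is Lipschitz in $\varphi$, uniformly in $\omega$. For large $p$, the quantiles of the conditioned law at $p$ equally spaced levels therefore satisfy (9).

**Passing to the disc.** For small $h>0$, put $\alpha=(\log(1/h))^{-1/2}$ and

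$$\lambda=\frac1{1-\gamma_0h},\qquad\mu_j=\frac1{1+h(1+\mathrm i\varphi_j)},\qquad\mu=\min_j|\mu_j|,$$

$$f_j(w)=\frac{1-\lambda w}{1-\mu_jw},\qquad x(w)=1-(1-w)^\alpha.$$

As $h\to0$, we have $\log\lambda/\log(1/\mu)\to\gamma_0$. The series $x$ has nonnegative coefficients and begins with $\alpha w$.

We take $G(w)=\Phi(f(w),x(w))$, where $\Phi$ is a polynomial map, given below, with $\Phi(\mathbf 1,0)=I$ and $\Phi^{11}(f,x)\mathbf 1=f$. Then $G(0)=I$ and $v_{n,j}=\mu_j^n$. Since $\mathrm{Re}(\lambda/\mu_j)\ge1$,

$$|\theta\mu_j^n+(1-\theta)\lambda\mu_j^{n-1}|=|\mu_j|^n\,|\theta+(1-\theta)\lambda/\mu_j|\ge\mu^n,$$

which proves (A2).

With $s=(1-w)/h$, we have $f_j(w)=(\lambda/\mu_j)F_j(s)=F_j(s)+O(h)$, uniformly on the disc. Also, $x(w)$ is within $O(\alpha)$ of $[0,1]$, because $(1-w)^\alpha$ has modulus at most $2^\alpha$ and argument at most $\alpha\pi/2$ in absolute value. If $|1-w|\le\sqrt h$, then $|1-x(w)|\le h^{\alpha/2}=o(1)$. Otherwise $|s|\ge h^{-1/2}$, and $f(w)=\mathbf 1+o(1)$. Hence $(f(w),x(w))$ is uniformly within $o(1)$ of the bounded set $Z_1\cup Z_2$, where

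$$Z_1=\{(F(s),1):\mathrm{Re}\,s\ge0\},\qquad Z_2=\{(\mathbf 1,x):0\le x\le1\}.$$

It remains to choose $\Phi$ so that (A3) holds and its singular values lie in $[1,q]$ on $Z_1\cup Z_2$.

**Cases (a) and (c).** With $P=\mathbf 1\mathbf 1^\top/p$, let

$$\Phi(f,x)=\begin{pmatrix}f\mathbf 1^\top/p+(1-x^2)(I-P)&-\sqrt q\,xI\\ \sqrt q\,xI&(1-x^2)I\end{pmatrix}.$$

Then (A3) holds with $g_n\ge\sqrt q\,\alpha$ for $n\ge1$.

On $Z_1$, the upper-left block has norm at most $q-1$, by (9). Its singular value decomposition reduces $\Phi$ to blocks $\begin{pmatrix}a&-\sqrt q\\ \sqrt q&0\end{pmatrix}$ with $0\le a\le q-1$. These satisfy (8) with $\Delta=q$.

On $Z_2$, diagonalising $P$ gives blocks of two types. In the first, $|a-a'|=x^2$ and $\Delta=1+(q-1)x^2$. In the second, $a=a'$ and $\Delta=1+(q-2)x^2+x^4$. Since $q>2$, both satisfy (8) and $\Delta\le q$.

**Case (b).** Let

$$\Phi(f,x)=\begin{pmatrix}f&-x(f+q)/\sqrt q\\ x(f+q)/\sqrt q&1-x^2(3+f/q)\end{pmatrix}.$$

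Here $\sum_ng_nw^n=\frac{x(w)}{\sqrt q}\big(\frac1{1-\mu w}+\frac q{1-\lambda w}\big)$, so (A3) again holds with $g_n\ge\sqrt q\,\alpha$. The assumption $q\ge2+\sqrt5$ means that $q^2-4q-1\ge0$.

On $Z_2$, we have $\Delta=1+(q-1)x^2\le q$ and $|a-a'|=(3+1/q)x^2$. Thus (8) follows from $q^2-4q-1\ge0$.

On $Z_1$, the determinant equals $q$. The number $\zeta=F(s)+q=(q+1)s/(s+1)$ satisfies $|\zeta|^2\le(q+1)\,\mathrm{Re}\,\zeta$. The squared Frobenius norm is therefore

$$q^2+1-2\Big(q-\frac1q\Big)\mathrm{Re}\,\zeta+\Big(1+\frac1q\Big)^2|\zeta|^2\le q^2+1-\frac{q+1}{q^2}(q^2-4q-1)\,\mathrm{Re}\,\zeta\le q^2+1.$$

The criterion applies, and the proof is complete. ∎

*Proof of Lemma 4.* Below, $\xi_t\sim\mathcal N(0,sI)$ and $\epsilon_t\sim\mathcal N(0,1)$ are independent noises, and $s>0$ is small.

**Real instances.** Let $\Gamma=Q^{-1}$ and

$$X^t=(I-sQ)^{1/2}X^{t-L}+\xi_t,\qquad Y_t=\eta\,\beta^\top X^{t-1}+\epsilon_t.$$

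The recursion is stable with stationary covariance $\Gamma$, and any $L$ consecutive values are independent. We identify unit $j$ of the instance with $X_j^{t-1}$. Strictness implies that every $\beta_j$ is nonzero, whereas all other lags have coefficient zero. By (1), these other lags are discarded first, at no cost.

**Complex instances.** Write $Q^{-1}=\Gamma+\mathrm iB$, with $\Gamma$ symmetric and $B$ antisymmetric. Its real form

$$\tilde\Sigma=\begin{pmatrix}\Gamma&-B\\ B&\Gamma\end{pmatrix}$$

has the same eigenvalues, and it represents the same quadratic form in the coordinates $(\mathrm{Re}\,v,\mathrm{Im}\,v)$.

Let $(W_1,W_2)\sim\mathcal N(0,\tilde\Sigma)$. Write $\mathbb E[W_1|W_2]=A_1W_2$ and $\mathbb E[W_2|W_1]=A_2W_1$, with residual covariances $\Omega_1,\Omega_2\succ0$. As in one step of the multivariate Levinson recursion, define

$$X^t=A_1X^{t-1}+(\Omega_1-sI)^{1/2}\Omega_2^{-1/2}\big(X^{t-2}-A_2X^{t-1}\big)+\xi_t.$$

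If $(X^{t-1},X^{t-2})\sim\mathcal N(0,\tilde\Sigma)$, then $X^t-A_1X^{t-1}$ is independent of $X^{t-1}\sim\mathcal N(0,\Gamma)$ and has covariance $\Omega_1$. Hence $(X^t,X^{t-1})\sim\mathcal N(0,\tilde\Sigma)$, so this law is stationary.

Interleave $L-1$ independent copies of this process. Then $(X^{t-1},X^{t-L})$ has covariance $\tilde\Sigma$. The intermediate lags are independent of this pair and of each other, and they have covariance $\Gamma$, a principal submatrix of $\tilde\Sigma$. Finally, let

$$Y_t=\eta\big((\mathrm{Re}\,\beta)^\top X^{t-1}+(\mathrm{Im}\,\beta)^\top X^{t-L}\big)+\epsilon_t.$$

**Conditioning on the target.** In both cases, the covariance of $X^{t-1:t-L}$ has the same condition number as $Q$, and using it in (1) gives exactly $\eta^2\ell_0(R)$. As $\eta\to0$, the conditional covariance $\Sigma$ converges to it. Thus the condition number is eventually below $\kappa$, and $\ell(R)/\eta^2\to\ell_0(R)$ for each of the finitely many sets $R$. By (2), $2T(R)/\eta^2$ has the same limit. Since the instance is strict, its order of elimination is preserved for small $\eta$. ∎
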